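# THE LEAST POSSIBLE BIAS IN ESTIMATING A FINITE POPULATION DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

This paper determines how small the worst-case model bias of an estimator of a finite population distribution function can be. A scalar auxiliary variable is known for all units, and the regression errors are i.i.d. with bounded variance and an unknown distribution function of Hölder smoothness $\alpha$. For linear regression with $\alpha>7/6$, a regular design, and mean square error at most a power of the sample size $n$, the exact order is $(n^3\log n)^{-\alpha/2}$. For a systematic sample from an equally spaced population, allowing any finite mean square error lowers the order only to $n^{-2\alpha}$. Under similar conditions we find the exact order for Sobolev regression functions, and the minimax rate for populations with many strata.

*Key words and phrases.* Auxiliary information, incidental parameters, minimax bias, model-based sampling, stratification.

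## 1. Introduction.

Let $F=N^{-1}\sum_{k=1}^N I(y_k\le t)$ be the distribution function of a finite population at a fixed point $t$. Values $x_k\in[0,1]$ are known for every unit, but $y_k$ is seen only in a sample of size $n$. We write $i$ for sample units and $j$ for the others. Suppose that

$$y_k=m(x_k)+\varepsilon_k,$$

with independent errors having an unknown common distribution function $G$. There are two models:

1. $m(x)=a+bx$, with $a$ and $b$ unknown.
2. $m$ is known only to have $s$ derivatives.

All expectations hold the $x$-values and the sample fixed.

Dorfman and Hall (1993) (DH below) compared the estimators of Chambers and Dunstan (1986), Kuo (1988), Rao, Kovar and Mantel (1990) and Chambers, Dorfman and Wehrly (1993), along with nonparametric variants. Most of these have the same asymptotic variance under simple random sampling, so DH ranked them by bias. The best order in their table is $O(n^{-1})$ under model 1. Under model 2 their bounds are $O\{(nh)^{-1}+h^2\}$ and $O(h^2)+o\{(nh)^{-1}\}$, where $h$ is a bandwidth. Pasquazzi and De Capitani (2016) bound the bias of further estimators of this kind.

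We ask for the smallest maximal bias that any estimator can have. To see where the answer comes from, impute $y_j$ from a neighbouring sample unit as $y_i+\hat b(x_j-x_i)$. The distance is about $n^{-1}$ and the slope error about $n^{-1/2}$, so the imputed value is displaced by about $n^{-3/2}$. We show that this resolution can be improved by a factor $(\log n)^{1/2}$ at no first-order cost in variance. The main result is that, for $\alpha>7/6$ and polynomially bounded variance, it can be improved no further. Finer features of $G$ can be placed so that they move $E(F)$ and leave almost no trace in the sample.

Lower bounds on bias in other problems appear in Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023). Polyanskiy and Wu (2021) relate bias–variance trade-offs to minimax rates for sums over many independent units, which is the principle behind our result on strata. Jochmans and Weidner (2019) remove the leading bias in a related panel problem. For the present problem we know of no earlier lower bound beyond the classical quadrature order $n^{-s}$ under model 2 [see Novak (1988)].

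Several of our devices are borrowed. Imputation from an adjusted neighbour is used by Schenker and Taylor (1996) and Abadie and Imbens (2011). The Poisson product in subsection 2.2 comes from unbiased simulation [see Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006)]. Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) gain a logarithm by estimating an approximation to a functional without bias, and use moment-matching priors. The frequency argument in the lower bounds is akin to the construction of functions invisible to finitely many projections in tomography [Logan (1975)].

Section 2 treats model 1. Section 3 treats model 2 and stratified populations. Section 4 tabulates the results and says what remains open. Proofs are in the Appendix.

## 2. The linear model.

### 2.1. *Notation and assumptions.*

Fix $\alpha\ge1$, put $r_0=\lceil\alpha\rceil-1$, and define

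$$\|G\|_{(\alpha)}=\sum_{r=0}^{r_0}\|G^{(r)}\|_\infty+\sup_{u\ne v}\frac{|G^{(r_0)}(u)-G^{(r_0)}(v)|}{|u-v|^{\alpha-r_0}}.$$

In both models $G$ has mean zero, variance at most $\Lambda$, and $\|G\|_{(\alpha)}\le\Lambda$. In particular it has a density bounded by $\Lambda$.

In model 1, $a$ and $b$ are unrestricted. In model 2, $s\ge2$ is an integer, $m^{(s-1)}$ is absolutely continuous, $\|m'\|_\infty\le\Lambda$ and $\|m^{(s)}\|_p\le\Lambda$, for a fixed $p$ with $\max(\alpha,2)<p<\infty$. The radius $\Lambda$ is any fixed number exceeding a constant determined by $\alpha$, $s$ and $p$.

For either model, define the least maximal bias

$$B(V)=\inf\Big\{\sup_{m,G}|E(\hat F-F)|:\ \sup_{m,G}E(\hat F-F)^2\le V\Big\},\qquad B(\infty)=\lim_{V\to\infty}B(V).$$

The infimum is over all functions of the sampled $y$-values and the population $x$-values.

Let $q=1$ in model 1 and $q=r_0(s-1)+1$ in model 2. Call the design *regular* if the following hold for a fixed $c_0\in(0,1)$.

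**(D1)** Each subinterval of $[0,1]$ of length $l\ge n^{-1/2}$ contains at least $c_0nl$ sample values and at most $nl/c_0$ population values.

**(D2)** There is a set $J$ of at least $c_0n$ nonsample units, each at distance at least $c_0/n$ from every other population unit.

**(D3)** There are numbers $\rho_j\ge n^{-1}$ such that each subinterval of $\mathcal I_j=[x_j-\rho_j,x_j+\rho_j]\cap[0,1]$ of length $\rho_j/(2q)$ contains at least two sample values, and

$$\sum_j\{\exp(c_0n\rho_j)+M_j^2\}\le n/c_0.$$

Here $M_j$ is the number of nonsample values within $2\rho_j$ of $x_j$.

These conditions cover the random version of the designs in DH. Let sample and nonsample values be drawn independently from two densities bounded away from zero and infinity, with $n/N$ tending to a limit in $(0,1)$. For small $c_0$ and large $n$, the design is then regular with probability as near 1 as desired.

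Call the design *systematic* if $x_k=k/N$ and $N=k_0n$ for a fixed integer $k_0\ge2$, and the sample consists of the multiples of $k_0$. Such a design is regular.

Unless stated otherwise, $n$ is sufficiently large. Positive constants $c$, $C$, $C_0$, and those implied by $\asymp$, depend only on the fixed quantities in the assumptions.

### 2.2. *A bias-corrected Kuo estimator.*

Kuo's estimator is

$$\hat F_{\rm Kuo}=N^{-1}\Big\{\sum_iI(y_i\le t)+\sum_j\sum_iv_{ij}I(y_i\le t)\Big\}.$$

We allow any nonnegative weights, not depending on the $y$-values, such that

$$\sum_iv_{ij}=1,\qquad v_{ij}=0\ \text{ if }|x_i-x_j|>n^{-3/4},\qquad\sum_i\Big(\sum_jv_{ij}\Big)^2\le Cn.$$

Nearest-neighbour weights qualify in every regular design. In the random designs above, so do the usual compactly supported kernel weights, with probability tending to 1, if $nh/\log n\to\infty$ and $h=o(n^{-3/4})$.

Let $\Phi'$ be an even Schwartz function whose Fourier transform equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\Phi_\omega(u)=\int_{-\infty}^{\omega u}\Phi'$, and write $\partial$ for differentiation.

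Divide the sample into two halves, according to whether the rank of $x_i$ is odd or even. By (D1), each half contains $2K$ disjoint pairs, $K\asymp n$, with one member in $[0,\frac13]$ and the other in $[\frac23,1]$. Each pair determines a slope. For a sample unit $i$, use the half that does not contain $i$. Let $\tilde b$ be the median of its first $K$ slopes, and let $Z_1,\dots,Z_K$ be the remaining slopes.

Let $X$ be Poisson with mean $\kappa=K/6$, let $d_{ij}=x_i-x_j$, and define

$$T_{ij}(\omega)=E_X\Big[\prod_{l\le\min(X,K)}\{1+\kappa^{-1}(Z_l-\tilde b)d_{ij}\,\partial\}\,\Phi_\omega\Big](t-y_i+\tilde b\,d_{ij}).$$

Choose $\ell\in[\log n,n]$ and a small constant $c_1$, and put

$$\lambda=(c_1n\ell)^{1/2},\qquad\omega_0=\lambda n^{3/4},\qquad\omega_j=\lambda/\rho_j.$$

With $i(j)$ the sample unit nearest to $j$, form

$$N^{-1}\sum_j\Big\{\sum_iv_{ij}T_{ij}(\omega_0)+T_{i(j)j}(\omega_j)-T_{i(j)j}(\omega_0)\Big\}.\tag{2.1}$$

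Split (2.1) into two sums according to the half containing the sample index, and truncate each sum at $\pm e^{K/24}$. Adding the two results to $N^{-1}\sum_iI(y_i\le t)$ gives the estimator $\hat F_\ell$.

**THEOREM 1.** *Let the design be regular and $\alpha\ge1$.*

(i) *Uniformly over model 1 and over $\log n\le\ell\le n$,*

$$|E(\hat F_\ell-F)|\le C(n^3\ell)^{-\alpha/2},\qquad E(\hat F_\ell-F)^2\le C(n^{-1}+n^{-5/4}e^{\ell/8}).$$

(ii) *For every $G$ as above and every $m$ with $\|m'\|_\infty\le\Lambda$, linear or not,*

$$E(\hat F_{\log n}-\hat F_{\rm Kuo})^2\le Cn^{-9/8}.$$

By (ii), the correction preserves both the first-order variance of Kuo's estimator and its robustness to failure of the linear model.

### 2.3. *Lower bounds.*

**THEOREM 2.** *Assume model 1.*

(i) *If the design is regular and $\alpha>7/6$, then for each fixed $A>0$, uniformly in $C_0/n\le V\le n^A$,*

$$B(V)\asymp(n^3\log n)^{-\alpha/2}.$$

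(ii) *If the design is systematic and $\alpha\ge1$, then uniformly in $C_0/n\le V\le\infty$,*

$$B(V)\asymp\big[n^3\min\{\log(n+V),\,n\}\big]^{-\alpha/2}.$$

*In particular, $B(\infty)\asymp n^{-2\alpha}$.*

(iii) *For any $n\ge1$, any $\alpha\ge1$, and any design in which some $x_j$ is not a sample value, $B(\infty)>0$.*

NOTES. (i) The population mean has an unbiased predictor under model 1 as soon as two sample $x$-values differ. By part (iii), no predictor of $F$ with bounded mean square error is unbiased, unless every nonsample $x$-value also occurs in the sample.

(ii) An estimator that uses only the indicators $I(y_i\le t)$, as Kuo's does, has maximal bias at least $cn^{-\alpha}$ in a regular design. To see this, take $m(x)=t+x$ and a smooth $G$ with positive density on $[-2,2]$. Add to $G$ a bump of width $c_0/n$, central height $cn^{-\alpha}$ and integral zero at each point $-x_j$, $j\in J$. The law of the sampled indicators is unchanged, while $E(F)$ moves by order $n^{-\alpha}$.

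## 3. Smooth regression and stratified populations.

### 3.1. *The nonparametric model.*

Put $h=(n\log n)^{-1/(2s+1)}$ and fix a nonsample unit $j$. By (D3), $\mathcal I_j$ contains $q$ sample units of odd rank at mutual distances at least $\rho_j/(2q)$. Let $w_{ij}$ be their Lagrange weights for interpolation at $x_j$, with $w_{ij}=0$ for other $i$. Then $\sum_i|w_{ij}|\le C$.

Choose an interval $W_j\subset[0,1]$ of length $h$ containing $\mathcal I_j$, and cut it into $2s$ equal parts. By (D1), we can form $K\asymp nh$ disjoint groups of $s$ units of even rank, each group having one unit in every second part. Let $\hat m_l$ be the polynomial of degree at most $s-1$ through the data of group $l$, and put $Z_l(d)=\hat m_l(x_j+d)-\hat m_l(x_j)$.

With $\omega_j=c_1/(\rho_jh^{s-1})$ for a small constant $c_1$, define

$$T_{ij}=\Big[\prod_{l\le K}\{1+K^{-1}Z_l(d_{ij})\,\partial\}\,\Phi_{\omega_j}\Big](t-y_i),$$

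$$\hat F_*=N^{-1}\Big\{\sum_iI(y_i\le t)+\sum_j\sum_iw_{ij}T_{ij}\Big\}.$$

**THEOREM 3.** *Assume model 2, a regular design, and $\alpha>7/6+1/(3s)$. For each fixed $A>0$, uniformly in $C_0/n\le V\le n^A$,*

$$B(V)\asymp n^{-s}+n^{-\alpha}(n\log n)^{-\alpha(s-1)/(2s+1)}.$$

*The estimator $\hat F_*$ attains this order and has mean square error $O(n^{-1})$.*

NOTE. The second term dominates when $\alpha<(2s+1)/3$. Letting $s\to\infty$ in it formally recovers Theorem 2(i).

### 3.2. *Many strata.*

Biases of these sizes are negligible in a single population. They matter when many small strata are combined, since variances then average out and biases need not.

Consider $L$ independent strata, each with $N$ units of which $n$ are sampled, and each with its own $m$ and $G$. Let $F$ be the distribution function of all $LN$ units at $t$. Put

$$R(L)=\inf_{\hat F}\sup\{E(\hat F-F)^2\}^{1/2},$$

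where the supremum is over the parameters of all strata, and $\hat F$ may pool the strata in any way.

**THEOREM 4.** (i) *Suppose that all strata satisfy the assumptions of Theorem 2(i), or that all satisfy those of Theorem 3, with common constants. Let $b_n$ be the order of $B(V)$ given there. For each fixed $A>0$, uniformly in $1\le L\le n^A$,*

$$R(L)\asymp(nL)^{-1/2}+b_n.$$

(ii) *If all strata satisfy the assumptions of Theorem 2(ii), then uniformly in $L\ge1$,*

$$R(L)\asymp(nL)^{-1/2}+\big[n^3\min\{\log(nL),\,n\}\big]^{-\alpha/2}.$$

NOTES. (i) A bias bound of $O(n^{-1})$ per stratum guarantees the rate $(nL)^{-1/2}$ only for $L=O(n)$. Under model 1, within the ranges of the theorem, that rate is attainable if and only if $L=O\{n^{3\alpha-1}(\log n)^\alpha\}$.

(ii) In case (ii), fix a large $n$ and let $L\to\infty$. Then no estimator is uniformly consistent, although the linear model holds exactly in every stratum.

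## 4. Summary.

Table 1 collects the results. The expansions in DH use second derivatives of $G$ and $m$, so the last column is the closest comparison with their table.

TABLE 1. *Exact order of the least maximal bias*

| Model | Design | Bound $V$ | Smoothness | $B(V)$ | Case $\alpha=s=2$ |
|---|---|---|---|---|---|
| 1 | regular | $C_0/n$ to $n^A$ | $\alpha>\frac76$ | $(n^3\log n)^{-\alpha/2}$ | $n^{-3}/\log n$ |
| 1 | systematic | $\infty$ | $\alpha\ge1$ | $n^{-2\alpha}$ | $n^{-4}$ |
| 2 | regular | $C_0/n$ to $n^A$ | $\alpha>\frac76+\frac1{3s}$ | $n^{-s}+n^{-\alpha}(n\log n)^{-\alpha(s-1)/(2s+1)}$ | $n^{-2}$ |

The lower bounds concern the worst case for a given sample. They do not apply to bias averaged over random samples, for which the Horvitz–Thompson estimator is exact. Our estimators are built to show that the bounds are sharp, and need not be monotone in $t$ or lie in $[0,1]$.

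For general regular designs we have not found the order of $B(V)$ when $\alpha$ is at or below the stated thresholds, or when $V$ grows faster than every power of $n$.

## APPENDIX

Each subsection is numbered after the part of the text that it supports. We say a function has *type* $\omega$ if its Fourier transform vanishes outside $[-\omega,\omega]$. We write $\iota=\sqrt{-1}$ and

$$\tau=N^{-1}\sum_jG\{t-m(x_j)\}.$$

### A2.1. Designs and smoothing.

(a) *Examples of regular designs.* For a systematic design take $\rho_j=6q/n$.

For a random design, (D1) follows from Chernoff's bound on a grid of intervals of length about $n^{-1/2}/3$. A nonsample unit violates the separation in (D2) with probability at most $Cc_0$, so Markov's inequality gives (D2).

Let $\rho_j$ be the least positive multiple of $n^{-1}$ with the first property in (D3). If $n\rho_j>r$, one of $O(q)$ grid intervals of length $r/(4qn)$ contains at most one sample value. This has probability at most $Ce^{-cr}$. Given $x_j$ and the sample, $M_j-1$ is binomial with mean at most $Cn\rho_j$. So each summand in (D3) has bounded mean for small $c_0$, and Markov's inequality applies again.

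(b) *Consequences of regularity.* By (D1), $N\le Cn$. By (D3) and the Cauchy–Schwarz inequality, for each fixed $a\ge0$,

$$\max_j\rho_j\le Cn^{-1}\log n,\qquad\sum_j\rho_j^a\le\sum_jM_j\rho_j^a\le Cn^{1-a}.\tag{A.1}$$

If $\mathcal I_j$ meets $\mathcal I_{j'}$ and $\rho_{j'}\le\rho_j$, then $j'$ is counted in $M_j$. Hence at most $Cn$ pairs of these intervals meet. It follows that weights supported on $x_i\in\mathcal I_j$ satisfy the second of the conditions

$$\sum_i|w_{ij}|\le C,\qquad\sum_i\Big(\sum_j|w_{ij}|\Big)^2\le Cn\tag{A.2}$$

whenever they satisfy the first.

(c) *Smoothing.* Duffin and Schaeffer (1937) showed that a bounded real function $f$ of type $\omega$ satisfies $f'^2+\omega^2f^2\le\omega^2\|f\|_\infty^2$. This gives Bernstein's inequality $\|f'\|_\infty\le\omega\|f\|_\infty$. It also gives, for real $u$,

$$\|(1+u\partial)f\|\le(1+u^2\omega^2)^{1/2}\|f\|\tag{A.3}$$

in the supremum norm. By Plancherel's theorem, (A.3) also holds in $L^2$.

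For $\omega\ge1$, put $G_\omega(u)=E\Phi_\omega(u-\varepsilon)=(G*\Phi_\omega')(u)$. This function has type $\omega$, and

$$\begin{gathered}\|G_\omega-G\|_\infty\le C\omega^{-\alpha},\qquad\|G_\omega\|_{(\alpha)}\le C,\\ \|G_\omega^{(r+1)}\|_\infty\le C\omega^r\quad(r\ge0),\qquad\|G_\omega^{(r)}\|_\infty\le C\omega^{r-\alpha}\quad(r>r_0),\end{gathered}\tag{A.4}$$

with $C$ independent of $r$. The first bound follows from Taylor's theorem, since the moments of $\Phi'$ of positive order vanish. The second, and the third with $r=0$, hold because $\Phi'$ is integrable. The fourth with $r=r_0+1$ follows from $G_\omega^{(r_0+1)}=G^{(r_0)}*\Phi_\omega''$ and $\int\Phi_\omega''=0$. Bernstein's inequality gives the remaining cases.

**LEMMA 1.** *Let $i$ range over one half of the sample, and let the weights satisfy (A.2). For each pair $(i,j)$, let $U_1,\dots,U_K$ be independent variables determined by the other half, with $EU_l^2\le\zeta^2/K^2$. Let $K'\le K$, $|\delta|\le\zeta$, $\omega\ge1$ and $\omega\zeta\ge1$, where $\delta,\zeta,\omega$ may depend on the pair. Put*

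$$\mathcal D=\prod_{l\le K'}(1+U_l\partial),\qquad R_{ij}(u)=\mathcal D\Phi_\omega(u+\delta)-I(u\ge0).$$

*Then for any constants $t_{ij}$,*

$$E\Big\{N^{-1}\sum_{i,j}w_{ij}R_{ij}(t_{ij}-y_i)\Big\}^2\le C\max_{i,j}\big\{\zeta^2(1+\omega/n)\exp(\omega^2\zeta^2/K)\big\}.$$

PROOF. Write $Q=\exp(\omega^2\zeta^2/K)$. We have

$$\mathcal Df-f=\sum_{l\le K'}U_l\prod_{l'<l}(1+U_{l'}\partial)f'.$$

By (A.3), independence and Minkowski's inequality, $E\|\mathcal Df-f\|^2\le\zeta^2Q\|f'\|^2$ in either norm.

Apply this to $\Phi_\omega$ in $L^2$, where $\|\Phi_\omega'\|_2^2\le C\omega$ and $\|\Phi_\omega-I_{[0,\infty)}\|_2^2\le C/\omega$. Apply it also to $G_\omega$ in the supremum norm. Since $\omega^{-1}\le\zeta$ and $|\delta|\le\zeta$, we obtain

$$E\int R_{ij}^2\le C\omega\zeta^2Q,\qquad E\sup_u\Big|\int R_{ij}(u-v)\,dG(v)\Big|^2\le C\zeta^2Q.$$

Condition on the other half. By the second bound, the conditional mean of the sum has second moment at most $C\max\zeta^2Q$. Terms with different $i$ are conditionally independent, and the error density is bounded. So the first bound and (A.2) show that the expected conditional variance is at most $Cn^{-1}\max\omega\zeta^2Q$. □

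### A2.2. Proof of Theorem 1.

(a) *Preliminaries.* Let $T$ be the part of (2.1) belonging to one half, and $\bar T$ its truncation. Define $T_0$ by replacing each $T_{ij}(\omega)$ in $T$ with $\Phi_\omega(t-y_i+bd_{ij})$. Define $T_1$ by replacing it with $I(y_i-bd_{ij}\le t)$. Both are bounded by $C$ and are independent of the other half.

Each slope has mean $b$ and variance at most $18\Lambda$. So for a suitable $C_1$ it differs from $b$ by more than $C_1$ with probability at most $1/4$. By Hoeffding's inequality, the event $\mathcal E=\{|\tilde b-b|\le C_1\}$ satisfies $P(\mathcal E^c)\le e^{-K/8}$. Since $|\bar T|\le e^{K/24}$, the event $\mathcal E^c$ contributes $O(e^{-K/24})$ to the first two moments of $\bar T-T_0$ and $\bar T-T_1$.

(b) *Variance.* Condition on a value of $\tilde b$ in $\mathcal E$. For each value of $X$, apply Lemma 1 to the three sums that make up $T$, with

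$$U_l=\kappa^{-1}(Z_l-\tilde b)d_{ij},\qquad\delta=(\tilde b-b)d_{ij},\qquad t_{ij}=t+bd_{ij}.$$

In every term, $|d_{ij}|\le\lambda/\omega\le n^{-3/4}$, so we may take $\zeta=C\lambda/\omega$. Averaging over $X$ gives

$$E\{(T-T_1)^2\mid\tilde b\}\le C(n^{-3/2}+\lambda n^{-7/4})e^{C_2\lambda^2/n}\le Cn^{-5/4}\ell^{1/2}e^{C_2c_1\ell},\tag{A.5}$$

where $C_2$ does not depend on $c_1$. Choose $c_1$ so small that

$$C_2c_1\le1/16,\qquad C_2c_1n\le K/48,\qquad C_1c_1^{1/2}n\le\kappa.$$

Truncation does not increase the distance from $T_1$. Therefore

$$E(\bar T-T_1)^2\le Cn^{-5/4}e^{\ell/8}.\tag{A.6}$$

The two versions of $T_1$ add up to $N^{-1}\sum_{i,j}v_{ij}I(y_i-bd_{ij}\le t)$. Since $y_i-bd_{ij}=m(x_j)+\varepsilon_i$, this sum has mean $\tau$ and variance $O(n^{-1})$. The nonsample part of $F$ also has mean $\tau$ and variance $O(n^{-1})$. This proves the bound on the mean square error.

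The derivation of (A.6) used only that the slopes are independent and have bounded second moments about $b$. If $\|m'\|_\infty\le\Lambda$, this remains true with $b$ replaced by 0. The two versions of $T_1$ then add up to the nonsample part of $\hat F_{\rm Kuo}$, which proves (ii).

(c) *Bias.* Return to model 1 and condition on $\tilde b$ in $\mathcal E$. Put $u=(b-\tilde b)d_{ij}$. Taking expectations over $Z_1,\dots,Z_K$ turns the operator in $T_{ij}(\omega)$ into $E_X(1+u\partial/\kappa)^{\min(X,K)}$. Since $E\binom Xr=\kappa^r/r!$,

$$E_X(1+u\partial/\kappa)^X\Phi_\omega=\sum_{r\ge0}\frac{u^r}{r!}\Phi_\omega^{(r)}=\Phi_\omega(\cdot+u).$$

The series converges absolutely by Bernstein's inequality.

Also $|u|\omega\le C_1\lambda\le\kappa$, so each factor at most doubles the supremum norm. Replacing $X$ by $\min(X,K)$ therefore causes an error of at most

$$CE\{2^XI(X>K)\}\le C2^{-K}E4^X=C2^{-K}e^{K/2}\le Ce^{-K/6}.$$

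Thus $E(T\mid\tilde b)=ET_0+O(e^{-K/6})$.

Truncation changes the conditional mean by at most $e^{-K/24}E(T^2\mid\tilde b)$, which is $O(e^{-cn})$ by (A.5). Hence $E\bar T=ET_0+O(e^{-cn})$.

When the two versions of $ET_0$ are added, the terms in $\omega_0$ cancel, leaving $N^{-1}\sum_jG_{\omega_j}\{t-m(x_j)\}$. By (A.4) and (A.1), this differs from $\tau$ by at most

$$CN^{-1}\sum_j(\rho_j/\lambda)^\alpha\le C(n^3\ell)^{-\alpha/2}.\qquad\square$$

### A2.3. Proof of Theorem 2.

The upper bounds follow from Theorem 1 with $\ell=\min\{\log(n+V),n\}$. For the lower bounds we may take $t=0$, since both models allow a constant to be added to $m$.

(a) *Preliminaries.* Suppose two priors on $(m,G)$ give means of $\tau$ that differ by $\Delta>0$. Suppose that the resulting densities of the sample satisfy $\|f_+-f_-\|_1\le\epsilon$. Then

$$2B(V)\ge\Delta-2\{(V+1)\epsilon\}^{1/2}.\tag{A.7}$$

Indeed, put $T=\hat F-N^{-1}\sum_iI(y_i\le t)$. The bias is $ET-\tau$, and $ET^2\le2V+2$. The Cauchy–Schwarz inequality gives $|\int T(f_+-f_-)|\le\{(4V+4)\epsilon\}^{1/2}$, and (A.7) follows.

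Let $\chi\ge0$ be smooth, even and supported in $[-\frac12,\frac12]$, with $\int\chi^2=1$. Define

$$g_0(u)=(2\pi)^{-1}\Big\{\int e^{\iota u\xi}\chi(\xi)\,d\xi\Big\}^2.$$

This is an even Schwartz probability density of type 1, and it is positive on $[-2,2]$. Let $G_0$ be its distribution function. We use $g_0$ both for the errors and for the priors.

**LEMMA 2.** *For real $a_i$, $b_i$ and $\nu$, put*

$$f_\nu(y)=\int e^{\iota\nu\beta}g_0(\beta)\prod_ig_0(y_i-b_i-a_i\beta)\,d\beta.$$

*Let $\Theta(y)=\prod_i(1-\delta\sin\omega y_i)$, with $0\le\delta\le1$ and $\omega>1$. If $|\nu|\ge2$, then*

$$\int\Theta|f_\nu|\,dy\le\exp\Big\{-\nu^2\Big/\Big(8\sum_ia_i^2\Big)\Big\}.$$

*If $|\nu|>1+\sum_i|a_i|$, then $f_\nu=0$.*

PROOF. The function $g_0$ is entire and decreases rapidly in horizontal strips. By Plancherel's theorem and the evenness of $\chi$,

$$\int|g_0(u+\iota v)|\,du=\int e^{-2v\xi}\chi(\xi)^2\,d\xi\le\cosh v.$$

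As a function of $u$, $|g_0(u+\iota v)|$ is the squared modulus of a function of type $\frac12$. It therefore has type 1, and is orthogonal to every translate of $\sin\omega u$.

Move the path of integration to $\beta+\iota v\operatorname{sgn}\nu$, with $v>0$. Taking absolute values and integrating over $y$ gives

$$\int\Theta|f_\nu|\,dy\le e^{-|\nu|v}\cosh v\prod_i\cosh(a_iv).$$

For $|\nu|\ge2$ the right side is at most $\exp(-|\nu|v/2+v^2\sum a_i^2/2)$, and minimizing over $v$ gives the first assertion. For the second, take $\delta=0$ and let $v\to\infty$. □

(b) *Regular designs.* The next lemma serves for both models.

**LEMMA 3.** *Let the design be regular and $\alpha>1$. Let $m(x)=x+\sum_k\beta_k\psi_k(x)$ be a finite sum in which the $\beta_k$ are independent with density $g_0$. Suppose that, for some $0<\eta\le n^{-1/5}$:*

(P1) *$\sum_i\psi_k(x_i)^2\le C/\log n$ for every $k$.*

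(P2) *For each $i$ and each $j\in J$, some $k$ has $|\psi_k(x_j)-\psi_k(x_i)|\ge c_0\eta/n$.*

(P3) *There is an event $\Omega$, with $P(\Omega^c)=O(n^{-A})$ for every $A$, on which $m$ belongs to the model, $|m|\le2$ and $m'\ge\frac12$.*

(P4) *$n^2(\eta/n)^{2\alpha-1}\le n^{-c}$.*

*Then for every $A$ there are two priors with $\epsilon\le n^{-A}$ and $\Delta\ge c_A(\eta/n)^\alpha$, where $c_A>0$.*

PROOF. Let $\phi$ be a real even Schwartz function with $\phi(0)=1$, whose Fourier transform is supported in $1\le|\xi|\le2$. Put $\omega=Dn/\eta$, where $D\ge2/c_0$ is a constant to be chosen. Define

$$S(u)=\sum_{j\in J}\phi[\omega\{u+m(x_j)\}],\qquad\Gamma(u)=\int_{-\infty}^ug_0S',\qquad G^\theta=G_0+\theta\omega^{-\alpha}\Gamma,\tag{A.8}$$

for $|\theta|\le1$. The error distribution thus depends on $m$, and has a narrow bump at each point $-m(x_j)$, $j\in J$, at which $\tau$ evaluates it.

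*Membership of the model.* On $\Omega$, each such point is at distance at least $c_0/(2n)\ge n^{1/5}/\omega$ from every other point $-m(x_{j'})$. The rapid decay of $\phi$ then gives, uniformly on $\Omega$ and in $j$,

$$\|S^{(r)}\|_\infty\le C_r\omega^r,\qquad\|S\|_1\le Cn/\omega,\qquad\|S'\|_1\le Cn,\qquad S\{-m(x_j)\}=I(j\in J)+o(1).$$

Integration by parts shows that $\Gamma=g_0S+O(n/\omega)$. So $\|\Gamma^{(r)}\|_\infty\le C_r\omega^r$ for all $r\ge0$, and $\|\Gamma\|_{(\alpha)}\le C\omega^\alpha$. The last constant depends only on $\alpha$, $\phi$ and $g_0$.

The density of $G^\theta$ is $g_0(1+\theta\omega^{-\alpha}S')$, which is nonnegative for large $n$ because $\alpha>1$. The Fourier transform of $g_0S'$ vanishes near the origin, so $G^\theta$ has the same mass, mean and variance as $G_0$. Hence $(m,G^\theta)$ belongs to the model.

*The priors.* On $\Omega$, $\tau$ is affine in $\theta$, with slope

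$$\omega^{-\alpha}N^{-1}\sum_j\Gamma\{-m(x_j)\}=\omega^{-\alpha}\Big[N^{-1}\sum_{j\in J}g_0\{m(x_j)\}+o(1)\Big]\ge c\,\omega^{-\alpha}.$$

Fix an integer $r_1\ge2$. On $[-1,1]$, the function $\theta$ is not in the span of $1,\theta^2,\dots,\theta^{r_1}$. So there are two distributions on $[-1,1]$ with different means and equal moments of orders $2,\dots,r_1$. Draw $m$ conditionally on $\Omega$, and draw $\theta$ independently from one or the other distribution. The two priors so obtained have $\Delta\ge c\,\omega^{-\alpha}$, with $c$ depending on $r_1$.

*Terms of higher order.* Put $f^m(y)=\prod_ig_0\{y_i-m(x_i)\}$ and $z_i=\omega^{-\alpha}S'\{y_i-m(x_i)\}$. The sample has density

$$f^m\prod_i(1+\theta z_i)=f^m\sum_{r=0}^n\theta^r\sigma_r,$$

where $\sigma_r$ is the $r$th elementary symmetric function of the $z_i$.

Under $f^m$ the $z_i$ are i.i.d. with mean zero. On $\Omega$,

$$nEz_i^2\le Cn\omega^{-2\alpha}\|S'\|_\infty\|S'\|_1\le Cn^2\omega^{1-2\alpha}=:\gamma^2,$$

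and $\gamma^2\le Cn^{-c}$ by (P4). Orthogonality gives $\int\sigma_r^2f^m=\binom nr(Ez_i^2)^r\le\gamma^{2r}$. The terms of orders $0,2,\dots,r_1$ are the same under both priors, so

$$\epsilon\le2\|E(\sigma_1f^m\mid\Omega)\|_1+C\gamma^{r_1+1}.\tag{A.9}$$

Here the expectation is over $m$, with $y$ fixed.

*The linear term.* For every $m$, in $\Omega$ or not,

$$\sigma_1=\omega^{1-\alpha}\sum_i\sum_{j\in J}\phi'[\omega\{y_i+m(x_j)-m(x_i)\}],$$

and so $|\sigma_1|\le Cn^2$. Removing the conditioning in (A.9) therefore costs at most $Cn^2P(\Omega^c)$.

Fix a pair $(i,j)$, take $k$ from (P2), and write $\phi'$ as a Fourier integral over $1\le|\xi|\le2$. Hold $\xi$ and all coefficients other than $\beta_k$ fixed. The expectation over $\beta_k$ of

$$f^m(y)\exp[\iota\xi\omega\{y_i+m(x_j)-m(x_i)\}]$$

is a factor of modulus 1 times a function $f_\nu$ of Lemma 2. Its coefficients $a$ are the values of $\psi_k$ at the sample points, and

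$$|\nu|=|\xi|\,\omega\,|\psi_k(x_j)-\psi_k(x_i)|\ge c_0D\ge2.$$

Lemma 2 with $\delta=0$, together with (P1), gives $\|f_\nu\|_1\le n^{-cD^2}$. Summing over pairs,

$$\epsilon\le C\{n^{2-cD^2}+n^2P(\Omega^c)+\gamma^{r_1+1}\}.$$

This is at most $n^{-A}$ when $D$ and $r_1$ are large enough. □

For model 1, take the single function $\psi(x)=\eta x$, with $\eta=(n\log n)^{-1/2}$. Then (P1) is immediate and (P2) follows from (D2). Condition (P3) holds with $\Omega=\{|\eta\beta|\le\frac12\}$, because $g_0$ has moments of all orders. Condition (P4) holds when $\frac32(2\alpha-1)>2$, that is, when $\alpha>7/6$. Apply Lemma 3 with exponent $A+3\alpha+1$. Then (A.7) proves (i).

(c) *Systematic designs.* Let $2\le\ell\le2n$, $\eta=(n\ell)^{-1/2}$ and $\omega=2N/\eta$. Under both priors, let the errors have density $g_0(u)(1-\omega^{1-\alpha}\sin\omega u)$. Integration by parts gives

$$G(u)=G_0(u)+\omega^{-\alpha}\{g_0(u)\cos\omega u+O(\omega^{-1})\}.$$

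The density is nonnegative for $\alpha\ge1$. The Hölder and moment conditions follow as in Lemma 3, with $S(u)=\cos\omega u$.

Let $m(x)=\eta\beta x$, where $\beta$ takes each value in $\beta_0+\pi\mathbb Z$ with probability $\pi g_0(\beta)$. The two priors have $\beta_0=0$ and $\beta_0=\pi/k_0$. For a Schwartz function $f$, Poisson's formula states that

$$\pi\sum_{\beta\in\beta_0+\pi\mathbb Z}f(\beta)=\sum_{l\in\mathbb Z}e^{-2\iota l\beta_0}\int e^{2\iota l\beta}f(\beta)\,d\beta.\tag{A.10}$$

If $f$ has type less than 2, only the term $l=0$ remains. In particular the prior probabilities sum to 1.

Now $\omega m(x_k)=2\beta k\equiv2\beta_0k\pmod{2\pi}$. Under both priors this phase is zero at every sample unit. So, given $\beta$, the sample has density $\Theta(y)\prod_ig_0(y_i-\eta\beta x_i)$, where $\Theta$ is as in Lemma 2 with $\delta=\omega^{1-\alpha}$.

By (A.10), the mixture density is $\Theta\sum_le^{-2\iota l\beta_0}f_{2l}$, with $a_i=\eta x_i$. Since $\sum a_i^2\le1/\ell$ and $\sum|a_i|\le(n/\ell)^{1/2}$, Lemma 2 gives

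$$\epsilon\le4\sum_{l\ge1}e^{-l^2\ell/2}\le Ce^{-\ell/2},\qquad\text{and}\qquad\epsilon=0\ \text{ if }\ell>n.\tag{A.11}$$

Next we compute $\Delta$. The function $\beta\mapsto g_0(\beta)G_0(-\eta\beta x_k)$ has type $1+\eta<2$. Hence the prior mean of $G_0(-\eta\beta x_k)$ does not depend on $\beta_0$. The prior mean of $g_0(\eta\beta x_k)$ is $g_0(0)+O(\eta)$. Therefore

$$\Delta=\omega^{-\alpha}\Big[g_0(0)N^{-1}\sum_{k=1}^N\{1-\cos(2\pi k/k_0)\}+o(1)\Big]=\omega^{-\alpha}\{g_0(0)+o(1)\}\asymp(n^3\ell)^{-\alpha/2}.\tag{A.12}$$

Sample units may be included in this sum because they contribute zero.

For finite $V$, take $\ell=\min\{D\log(n+V),2n\}$ with $D$ a large constant. Since $\Delta\ge cn^{-2\alpha}$, (A.11) gives $(V+1)\epsilon\le\Delta^2/16$. Now (A.7) proves (ii), the case $V=\infty$ following in the limit.

(d) *Arbitrary designs.* Fix $n$, and let $x_j$ differ from every sample value. Take $m(x)=\beta x$, with $\beta$ of density $g_0$ and no conditioning. Use (A.8) with $J=\{j\}$ and $|\theta|\le\min(1,1/\|\phi'\|_\infty)$. For large $\omega$, all the pairs $(m,G^\theta)$ belong to the model.

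Choose two distributions for $\theta$ with different means and equal moments of orders $2,\dots,n+1$. If $\omega\min_i|x_i-x_j|>1+n$, the last assertion of Lemma 2 shows that $E(\sigma_1f^m)=0$. Thus $\epsilon=0$.

As $\omega\to\infty$, dominated convergence shows that $E\sum_{j'}\Gamma(-\beta x_{j'})$ tends to a positive multiple of $Eg_0(\beta x_j)$, which is positive. So $\Delta>0$ for large $\omega$, and (A.7) proves (iii). □

### A3.1. Proof of Theorem 3.

(a) *Preliminaries.* Fix $j$, write $\omega=\omega_j$ and $u_j=t-m(x_j)$, and put

$$a_j=h^{-1}\int_{W_j}|m^{(s)}|,\qquad\delta_j=\rho_j^{s-1}\int_{\mathcal I_j}|m^{(s)}|.$$

Let $P(d)$ be the Taylor polynomial of degree $s-1$ of $m(x_j+d)-m(x_j)$. Its remainder is at most $h^sa_j$ on $W_j$, and at most $\delta_j$ on $\mathcal I_j$.

Put $\mu_l(d)=EZ_l(d)$, $\bar\mu=K^{-1}\sum_l\mu_l$ and $e=\bar\mu-P$. These are polynomials of degree at most $s-1$ that vanish at 0. The Lagrange basis polynomials of each group have derivatives bounded by $C/h$ on $W_j$, and interpolation reproduces polynomials of degree $s-1$. Hence, for $x_j+d\in\mathcal I_j$,

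$$|\mu_l(d)|\le C\rho_j,\qquad EZ_l(d)^2\le C\rho_j^2/h^2,\qquad|e(d)|\le C\rho_jh^{s-1}a_j\le Ca_j/\omega.\tag{A.13}$$

The first of these uses $\|m'\|_\infty\le\Lambda$.

Define coefficients $b_r(d)$ by

$$\prod_l\{1+z\mu_l(d)/K\}=\exp\{z\bar\mu(d)\}\sum_{r\ge0}b_r(d)z^r.$$

Then $b_0=1$. For $r\ge1$, $b_r$ is a homogeneous polynomial of degree $r$ in the $\mu_l$. So as a polynomial in $d$ it has degree at most $r(s-1)$ and vanishes at 0.

For complex $w$ we have $|(1+w)\exp(-w)|\le\exp(|w|^2/2)$. On $|z|=2\omega$ the series is therefore bounded by

$$\exp(C\omega^2\rho_j^2/K)\le\exp(Ch^2\log n)\le C.$$

Cauchy's inequality gives $|b_r(d)|\le C(2\omega)^{-r}$.

(b) *Bias.* Write $d=d_{ij}$. The groups are independent of one another and of $y_i$, so

$$ET_{ij}=\sum_{r\ge0}b_r(d)\,G_\omega^{(r)}\{t-m(x_i)+\bar\mu(d)\}.$$

The rearrangement of the series is justified by Bernstein's inequality.

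The argument of $G_\omega^{(r)}$ differs from $u_j+e(d)$ by at most $\delta_j$. By (A.4), replacing it with $u_j+e(d)$ changes the sum by at most $C\delta_j$. Again by (A.4), the terms with $r>r_0$ contribute at most $C\omega^{-\alpha}$ in total.

For $r\le r_0$, expand $G_\omega^{(r)}\{u_j+e(d)\}$ in powers of $e(d)$ up to degree $r_0-r$. By (A.13), the remainder contributes at most

$$C\omega^{-r}|e(d)|^{\alpha-r}\le C\omega^{-\alpha}(1+a_j^\alpha).$$

What is left is a polynomial in $d$ of degree at most $r_0(s-1)<q$, whose value at 0 is $G_\omega(u_j)$. The weights $w_{ij}$ recover this value exactly. Consequently

$$\Big|\sum_iw_{ij}ET_{ij}-G(u_j)\Big|\le C\{(\rho_jh^{s-1})^\alpha(1+a_j^\alpha)+\delta_j\}.$$

By (D1), each point lies in at most $Cnh$ of the intervals $W_j$. Jensen's inequality then gives $\sum_ja_j^p\le Cn$. Since $p>\alpha$, Hölder's inequality and (A.1) give $\sum_j\rho_j^\alpha(1+a_j^\alpha)\le Cn^{1-\alpha}$. Counting intersecting intervals as in A2.1(b), we also have

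$$\sum_j\delta_j\le\|m^{(s)}\|_2\Big\|\sum_j\rho_j^{s-1}I_{\mathcal I_j}\Big\|_2\le C\Big(\sum_jM_j\rho_j^{2s-1}\Big)^{1/2}\le Cn^{1-s}.$$

Hence the bias is at most $C\{(h^{s-1}/n)^\alpha+n^{-s}\}$, which is the stated order.

(c) *Variance.* Apply Lemma 1 with $U_l=Z_l(d_{ij})/K$, $\delta=0$ and $\zeta=C\rho_j/h$. For small $c_1$,

$$\omega_j^2\zeta^2/K\le Cc_1^2\log n\le\tfrac1{10}\log n.$$

Because $s\ge2$, the quantity

$$\zeta^2(1+\omega_j/n)\le C(\rho_j^2h^{-2}+n^{-1}\rho_jh^{-s-1})$$

is at most $n^{-7/5}$ times a power of $\log n$. So $N^{-1}\sum w_{ij}T_{ij}$ differs from $N^{-1}\sum w_{ij}I(y_i\le t)$ by $o(n^{-1})$ in mean square. The latter has variance $O(n^{-1})$ by (A.2). With (b), this gives $E(\hat F_*-F)^2=O(n^{-1})$.

(d) *Lower bound.* Let $\psi$ be smooth and supported in $[-3,3]$, with $\psi(v)=v$ on $[-2,2]$. In Lemma 3 take $\eta=h^{s-1}$ and $\psi_k(x)=h^s\psi(x/h-k)$, for integers $-3\le k\le h^{-1}+3$. We check the four conditions.

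By (D1), $\sum_i\psi_k(x_i)^2\le Cnh^{2s+1}=C/\log n$. This is (P1).

If $|x_i-x_j|\le2h$, take $k$ nearest to $(x_i+x_j)/(2h)$. Then $|\psi_k(x_i)-\psi_k(x_j)|=\eta|x_i-x_j|\ge c_0\eta/n$. Otherwise take $k$ with $\min(x_i,x_j)/h-k\in(1,2]$. The larger point then lies outside the support of $\psi_k$, so the difference is at least $h^s\ge\eta/n$. This proves (P2).

For (P3), note that

$$\|m^{(s)}\|_p^p\le Ch\sum_k|\beta_k|^p,\qquad|m(x)-x|+|m'(x)-1|\le C\eta\max_k|\beta_k|.$$

Let $\Omega$ be the event that $h\sum_k|\beta_k|^p\le2E|\beta_1|^p$ and $\max_k|\beta_k|\le n^{1/10}$. All moments of $g_0$ are finite, and $h^{-1}$ is at least a positive power of $n$. So the inequalities of Rosenthal and Markov give $P(\Omega^c)=O(n^{-A})$ for every $A$.

Finally, $\eta/n\le n^{-3s/(2s+1)}$. Thus (P4) holds when $3s(2\alpha-1)>2(2s+1)$, which is the assumption on $\alpha$. Lemma 3 and (A.7) now give $B(V)\ge c(h^{s-1}/n)^\alpha$.

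For the other term, let $\psi_*$ be smooth and supported in $[-\frac12,\frac12]$, with $\psi_*(0)=1$. Take $G=G_0$, and compare $m=0$ with

$$m(x)=(c_0/n)^s\sum_{j\in J}\psi_*\{n(x-x_j)/c_0\}.$$

By (D2), both functions belong to the model and they agree at every sample unit. So $\epsilon=0$, while $\Delta\ge cn^{-s}$. By (A.7), $B(V)\ge cn^{-s}$. □

### A3.2. Proof of Theorem 4.

(a) *Upper bounds.* Average the estimators for the separate strata. If each has bias at most $B$ and mean square error at most $V$, independence bounds the overall mean square error by $B^2+V/L$.

For (i), use $\hat F_{\log n}$ or $\hat F_*$. For (ii), use $\hat F_{\log n}$ when $L\le n^{8\alpha}$. Otherwise use $\hat F_\ell$ with $\ell=\min(\log L,n)$. In that case $V/L\le CL^{-7/8}\le Cn^{-4\alpha}$, which is of no larger order than $(n^3\ell)^{-\alpha}$.

(b) *Lower bounds.* Take $m\equiv t$ and $G=G_0$ in every stratum. The nonsample part of $F$ is independent of the data and has variance at least $c/(nL)$. Hence $R(L)\ge c(nL)^{-1/2}$.

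Next, give the strata independent priors from the preceding proofs. Use in every stratum the prior with the larger mean of $\tau$, or in every stratum the one with the smaller mean. Let $\Delta$ be the least separation and $\epsilon$ the greatest distance among the strata. The two joint densities of the data are then within $L\epsilon$ of each other in $L^1$.

Truncating to $[0,1]$ the estimate of the nonsample part of $F$ cannot increase the risk. After truncation, its means under the two joint priors differ by at most $L\epsilon$. The root mean square error is at least the absolute bias, so

$$2R(L)\ge\Delta-L\epsilon.$$

For (i), choose the exponent in Lemma 3 so large that $L\epsilon\le\Delta/2$. Under model 2, use also the pair of functions at the end of A3.1, for which $\epsilon=0$. For (ii), use (A.11) and (A.12) with $\ell=\min\{D\log(nL),2n\}$ and $D$ large, so that again $L\epsilon\le\Delta/2$. □
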